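\documentclass[11pt, letterpaper, oneside, reqno]{amsart}

\usepackage{amssymb, amsthm, amsmath, enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\triangleq}
\newcommand{\inner}[2]{\langle #1, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A Short Convergence Proof for Travel-Time Learning]{A Short Convergence Proof for Travel-Time Learning Under Shortest-Path Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning road travel times from trip durations leads to an objective that is nonsmooth wherever shortest paths tie. For their ambulance dispatch framework IDEAL, Lin, Long, and Nguyen prove that bounded runs of mini-batch training almost surely accumulate only at critical points, all with the same objective value. Their proof invokes a theorem of Bolte and Pauwels, which rests on differential inclusions and Whitney stratifications. We give a direct proof in under two pages, with the same assumptions and the full range of $o(1/\log k)$ step sizes. Near a noncritical point, we track the squared distance from the iterates to one fixed anchor. Unless the objective drops, this squared distance would become negative. Beyond calculus, the proof needs only the Azuma--Hoeffding inequality, the Borel--Cantelli lemma, and two textbook facts about definable functions of one variable.
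\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

An ambulance dispatch record shows how long a trip took, but often not which roads the crew used. Lin, Long, and Nguyen~\cite{LLN} learn edge travel times from such records. A neural network predicts a cost for every edge, a shortest-path problem turns these costs into a trip duration, and mini-batch gradient steps fit that duration to the data. Their dispatch policy, IDEAL, is built on the trained network.

The convergence guarantee announced in their abstract is~\cite[Theorem~2]{LLN}. It says that, almost surely, a bounded training run has only critical accumulation points and that the objective takes one value on them. We regard this as the main theorem of~\cite{LLN}. The other three theorems in its main text concern dispatch-time decisions and are independent of it.

The original proof constructs a conservative field, verifies a chain rule along absolutely continuous curves, and then applies~\cite[Theorem~9]{BP21}. The behavior of the iterates is analyzed entirely inside that citation, through a continuous-time limit. Our aim is to analyze the iterates directly. The next subsection shows why the two usual discrete arguments do not suffice.

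\subsection{Motivating Examples}\label{sec:examples}
Consider one trip, one scalar parameter $\phi$, and two parallel edges with costs $(1+\phi)^2$ and $(1-\phi)^2$. For an observed duration $t$, the squared-error objective is $J(\phi)=\frac12\bigl((1-|\phi|)^2-t\bigr)^2$.

\textbf{Issue 1: The Smooth Descent Inequality Fails.} For $t=2$, we have $J(\phi)=\frac12+2|\phi|+O(\phi^2)$. A gradient step of size $\alpha$ from the origin, computed through either edge, raises $J$ by $4\alpha+O(\alpha^2)$. The error caused by a tie is thus of the same order as the step.

\textbf{Issue 2: The Subgradient Inequality Fails.} For $t=0$, we have $J(\phi)=\frac12-2|\phi|+O(\phi^2)$. No slope $u$ satisfies $J(y)\ge J(0)+uy-o(|y|)$, so $J$ is not even weakly convex.

One estimate survives in both cases. If the derivative is taken at the moving point, then $J'(y)\,y=J(y)-J(0)+o(|y|)$. The reason is that a path that is shortest near the origin is also shortest at the origin.

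\subsection{Anchor Argument for Mini-Batch Training}\label{sec:framework}
Let $x$ be a noncritical point, and let $v\ne0$ be the shortest vector in the convex hull of the gradients available at $x$. For a small $T>0$, we call $w=x-Tv$ the \textit{anchor}. Follow a run that starts very close to $x$ until its step sizes add up to $T$. The squared distance to $w$ starts at about $T^2\|v\|^2$. While the objective stays at or above $J(x)$, the surviving estimate makes this squared distance decrease at rate at least about $2T\|v\|^2$. The total decrease would be twice the initial value, so the objective must drop.

\medskip
\noindent\textbf{Contributions and technical innovations.} The theorem belongs to~\cite{LLN}. We simplify its proof in three places.
\begin{enumerate}[leftmargin=7mm]
\item \textit{Descent from one telescoping sum.} The anchor argument is the new step. It replaces the interpolation of iterates, the compactness argument in path space, the limiting differential inclusion, and the nonsmooth chain rule. We never need to show that a field is conservative.
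\item \textit{Sampling error at one deterministic index.} The noise enters through a single scalar sum for each window of iterations. Its intermediate partial sums play no role, so we need no maximal inequality and no auxiliary noise-free sequence.
\item \textit{Critical values from one curve.} Differentiating along one definable curve at one point shows that there are finitely many critical values. This standard device replaces the stratification.
\end{enumerate}

\subsection{Related Work}\label{sec:related-work}
The prevailing approach to nonsmooth stochastic approximation passes to a differential inclusion~\cite{BHS}. Davis et al.~\cite{DDKL} apply it to tame functions with square-summable steps. Bolte and Pauwels~\cite{BP21} treat definable conservative fields with $o(1/\log k)$ steps, and in~\cite{BP20} they give a more elementary calculus for finite selections of log-exp functions. Traor\'e~\cite{Traore} recently removed stratification for piecewise smooth functions whose order of smoothness is at least the dimension. Both of these simplifications keep the continuous-time limit, as do~\cite{BLP, Rusz}. Chzhen and Schechtman~\cite{CS} work in discrete time and obtain rates for the deterministic method, using Lipschitz stratifications.

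The closest antecedent is the discrete analysis of generalized gradient methods by Norkin and coauthors~\cite{Norkin, MGN, EN}. The estimate at the end of Section~\ref{sec:examples} is Norkin's generalized differentiability, a form of semismoothness; see also~\cite[Proposition~3.5]{Traore}. Their descent argument first shows that the iterates leave a small ball. A separate lemma on weighted averages in a convex set then locates a gradient that correlates with the displacement. The stochastic version in~\cite{EN} adds auxiliary sequences and assumes square-summable steps, which excludes $\alpha_k=(k+1)^{-1/2}$. The anchor merges the escape, the choice of gradient, and the noise into one inequality. Our final passage from local descent to convergence is Nurminskii's level-crossing argument~\cite{Nurminskii}, versions of which appear in~\cite{EN, DDKL}.

The remaining tools are classical. Expanding a squared distance is the basic step for convex subgradient methods~\cite{Shor}, and a proximal point serves as the reference point in the weakly convex case~\cite{DD}. Exponential bounds on time windows are the usual source of the $o(1/\log k)$ condition~\cite[Section~4]{Benaim}. Nonsmooth Sard theorems appear in~\cite{BDLS, BP21}, and the reduction to definable curves is a common technique in tame optimization~\cite{Ioffe}.

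\section{Travel-Time Learning by Mini-Batch Gradients}\label{sec:model}
This section recalls the setting of~\cite[Section~3]{LLN}. We describe the objective, then the training recursion, and then the guarantee to be proved. All norms are Euclidean.

\subsection{Objective with Unobserved Paths}
Each sample $i\in[N]$ has an observed duration $t^{(i)}$ and a nonempty finite set $\mathcal Z^{(i)}\subseteq\{0,1\}^{|\mathcal E|}$ of feasible paths, where $\mathcal E$ is the edge set. A network with parameters $\phi\in\R^p$ outputs a cost vector $\hat c^{(i)}(\phi)\in\R^{|\mathcal E|}$, whose entries are squared norms of edge representations. The predicted duration and the set of shortest paths are
\[
g^{(i)}(\phi)\Let\min_{z\in\mathcal Z^{(i)}}\hat c^{(i)}(\phi)^\top z,
\qquad
M^{(i)}(\phi)\Let\argmin_{z\in\mathcal Z^{(i)}}\hat c^{(i)}(\phi)^\top z.
\]
Given a loss $\ell$ and a regularizer $\mathcal R$ with weight $\beta$, the training objective is
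\[
J(\phi)\Let\frac1N\sum_{i\in[N]}\ell\bigl(g^{(i)}(\phi),t^{(i)}\bigr)+\beta\mathcal R(\phi).
\]
Freezing the path of sample $i$ at $z$ gives the function $J^{(i)}_z(\phi)\Let\ell\bigl(\hat c^{(i)}(\phi)^\top z,t^{(i)}\bigr)+\beta\mathcal R(\phi)$. In this notation, the field constructed in~\cite[Appendix~E.1]{LLN} is
\begin{equation}\label{eq:field}
D_J(\phi)\Let\frac1N\sum_{i\in[N]}\conv\bigl\{\nabla J^{(i)}_z(\phi):z\in M^{(i)}(\phi)\bigr\}.
\end{equation}
Indeed, the $i$th summand is the set denoted there by $\operatorname{CF}^{(i)}(\phi)$, and a Minkowski sum of convex sets is already convex. We call $\phi$ a \textit{critical point}, and $J(\phi)$ a \textit{critical value}, when $0\in D_J(\phi)$.

\subsection{Training Recursion}
Fix $\phi_0\in\R^p$ and a total order on paths. At iteration $k$, let $z_k^{(i)}$ be the first element of $M^{(i)}(\phi_k)$ in that order. With zero perturbation radii, Algorithm~1 of~\cite{LLN} reads
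\begin{equation}\label{eq:recursion}
\phi_{k+1}=\phi_k-\alpha_kd_k,
\qquad
d_k\Let\frac1{|B_k|}\sum_{i\in B_k}\nabla J^{(i)}_{z_k^{(i)}}(\phi_k).
\end{equation}
The mini-batches $B_k$ are independent. Each is uniform either over the subsets of $[N]$ of a prescribed positive size or over all nonempty subsets. In both cases, symmetry gives
\begin{equation}\label{eq:mean}
\bar d_k\Let\mathbb E[d_k\mid B_0,\dots,B_{k-1}]=\frac1N\sum_{i\in[N]}\nabla J^{(i)}_{z_k^{(i)}}(\phi_k).
\end{equation}

\subsection{Convergence Guarantee}
We impose two conditions on the model.

\begin{assumption}[Smoothness]\label{ass:smooth}
The maps $\hat c^{(i)}$, $\ell(\cdot,t^{(i)})$, and $\mathcal R$ are continuously differentiable.
\end{assumption}

\begin{assumption}[Definability]\label{ass:definable}
These maps are definable in one o-minimal structure on the real field.
\end{assumption}

Both properties are preserved by composition, so they follow from Assumptions~1--2 of~\cite{LLN}, which impose them on the building blocks of the model. The local Jacobian bound listed there is automatic for $C^1$ maps. Let $\mathcal B$ be the event $\{\sup_k\|\phi_k\|<\infty\}$.

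\begin{theorem}[{Accumulation-set guarantee~\cite[Theorem~2]{LLN}}]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:definable} hold, and let the step sizes $\alpha_k>0$ be deterministic with $\sum_k\alpha_k=\infty$ and $\alpha_k\log(k+2)\to0$. Almost surely on $\mathcal B$, the iterates~\eqref{eq:recursion} have at least one accumulation point, each accumulation point $x$ satisfies $0\in D_J(x)$, and $J(\phi_k)$ converges. In particular, $J$ takes the same value at all accumulation points.
\end{theorem}

\section{Convergence Analysis by Distance to an Anchor}\label{sec:analysis}
This section states the three steps of the proof under the hypotheses of Theorem~\ref{thm:main}. Appendix~\ref{app:proofs} proves them and deduces the theorem.

\subsection{Smooth Branches and Critical Values}
A choice of one path per sample is a vector $z=(z^{(i)})_{i\in[N]}$ in the finite set $\mathcal Z\Let\prod_i\mathcal Z^{(i)}$. It defines the $C^1$ \textit{branch} $J_z\Let\frac1N\sum_iJ^{(i)}_{z^{(i)}}$. Let $M(\phi)\Let\prod_iM^{(i)}(\phi)$. Since convex hulls commute with Minkowski sums, the definitions give
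\begin{equation}\label{eq:branches}
J(\phi)=J_z(\phi)\quad\forall z\in M(\phi),
\qquad
D_J(\phi)=\conv\{\nabla J_z(\phi):z\in M(\phi)\}.
\end{equation}
Equation~\eqref{eq:mean} becomes $\bar d_k=\nabla J_{z_k}(\phi_k)$ with $z_k\in M(\phi_k)$. The finitely many path costs are continuous. Hence $J$ is continuous, and a path that is not shortest at $x$ is not shortest nearby:
\begin{equation}\label{eq:nested}
M(y)\subseteq M(x)\qquad\text{for all $y$ close enough to $x$}.
\end{equation}

\begin{lemma}[Critical values]\label{lem:sard}
The objective $J$ has finitely many critical values.
\end{lemma}

\subsection{Sampling Error over a Window}
For $T>0$ and $n\in\mathbb N$, let $m=m(n,T)$ be the least index with $\sum_{k=n}^{m-1}\alpha_k\ge T$. This index is finite and deterministic. The numbers $a_n\Let\sup_{k\ge n}\alpha_k$ satisfy $a_n\log(n+2)\le\sup_{k\ge n}\alpha_k\log(k+2)\to0$. Therefore, for fixed $T$,
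\begin{equation}\label{eq:squares}
\sum_{k=n}^{m-1}\alpha_k^2\le a_n(T+a_n)=o(1/\log n).
\end{equation}

\begin{lemma}[Vanishing sampling error]\label{lem:noise}
Almost surely on $\mathcal B$, for all rational $T>0$ and all $w\in\R^p$,
\begin{equation}\label{eq:noise}
E_n(T,w)\Let\sum_{k=n}^{m(n,T)-1}\alpha_k\inner{d_k-\bar d_k}{\phi_k-w}\longrightarrow0
\qquad\text{as }n\to\infty.
\end{equation}
\end{lemma}

The exceptional null set does not depend on $T$ or $w$, so we may choose both after seeing the run. The rest of the analysis is deterministic.

\subsection{Descent near a Noncritical Point}
The next statement is the outcome of the anchor argument.

\begin{proposition}[Descent before ascent]\label{prop:descent}
Fix a bounded run for which the conclusion of Lemma~\ref{lem:noise} holds. Suppose that $\phi_n\to x$ along an infinite set $\mathcal N\subseteq\mathbb N$ and that $0\notin D_J(x)$. For every $\varepsilon>0$, there is $\kappa>0$ such that, for all large $n\in\mathcal N$, the sequence $J(\phi_n),J(\phi_{n+1}),\dots$ falls below $J(x)-\kappa$ without first exceeding $J(x)+\varepsilon$.
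\end{proposition}

We use Proposition~\ref{prop:descent} twice. It prevents the objective from repeatedly climbing a fixed height above a noncritical level, which together with Lemma~\ref{lem:sard} makes $J(\phi_k)$ converge. A convergent sequence cannot keep falling a fixed amount below its limit, so all accumulation points are critical.

\begin{remark}[Role of definability]
Assumption~\ref{ass:definable} enters only through Lemma~\ref{lem:sard}. The proof therefore also covers any model that satisfies Assumption~\ref{ass:smooth} and whose critical values contain no open interval.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have proved the training guarantee of Lin, Long, and Nguyen without leaving discrete time. The shortest-path layer contributes one fact: paths that are optimal near a point are optimal at that point. With a reference point shifted to $x-Tv$, this fact lets the squared-distance calculation of convex optimization yield descent for a nonconvex objective. The same calculation absorbs the mini-batch noise for every step-size sequence allowed in the original theorem.

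\begin{thebibliography}{99}

\bibitem{Azuma} K.~Azuma, \emph{Weighted sums of certain dependent random variables}, T\^ohoku Math. J., 19 (1967), pp.~357--367.

\bibitem{Benaim} M.~Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, in S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp.~1--68.

\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin, \emph{Stochastic approximations and differential inclusions}, SIAM J. Control Optim., 44 (2005), pp.~328--348.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.

\bibitem{BLP} J.~Bolte, T.~Le, and E.~Pauwels, \emph{Subgradient sampling for nonsmooth nonconvex minimization}, SIAM J. Optim., 33 (2023); arXiv:2202.13744.

\bibitem{BP20} J.~Bolte and E.~Pauwels, \emph{A mathematical model for automatic differentiation in machine learning}, in Advances in Neural Information Processing Systems 33, 2020; arXiv:2006.02080.

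\bibitem{BP21} J.~Bolte and E.~Pauwels, \emph{Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning}, Math. Program., 188 (2021), pp.~19--51.

\bibitem{CS} E.~Chzhen and S.~Schechtman, \emph{On convergence rates of subgradient descent on semialgebraic functions}, arXiv:2604.17060, 2026.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim., 29 (2019), pp.~207--239.

\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math., 20 (2020), pp.~119--154.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{EN} Yu.~M. Ermoliev and V.~I. Norkin, \emph{Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization}, Cybernet. Systems Anal., 34 (1998), pp.~196--215.

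\bibitem{Ioffe} A.~D. Ioffe, \emph{An invitation to tame optimization}, SIAM J. Optim., 19 (2009), pp.~1894--1917.

\bibitem{LLN} Z.~Lin, D.~Z. Long, and V.~A. Nguyen, \emph{Selective ambulance dispatch under contextual travel-time uncertainty}, arXiv:2605.23378, 2026.

\bibitem{MGN} V.~S. Mikhalevich, A.~M. Gupal, and V.~I. Norkin, \emph{Methods of Nonconvex Optimization}, Nauka, Moscow, 1987 (in Russian).

\bibitem{Norkin} V.~I. Norkin, \emph{Generalized-differentiable functions}, Cybernetics, 16 (1980), pp.~10--12.

\bibitem{Nurminskii} E.~A. Nurminskii, \emph{Numerical Methods for Solving Deterministic and Stochastic Minimax Problems}, Naukova Dumka, Kiev, 1979 (in Russian).

\bibitem{Rusz} A.~Ruszczy\'nski, \emph{Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization}, Optim. Lett., 14 (2020); arXiv:1912.07580.

\bibitem{Shor} N.~Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}, Springer, 1985.

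\bibitem{Traore} C.~Traor\'e, \emph{Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification}, arXiv:2607.13973, 2026.

\end{thebibliography}

\appendix
\section{Technical Proofs for Sections~\ref{sec:model} and~\ref{sec:analysis}}\label{app:proofs}

We first record the outside results that we use. By the definition of an o-minimal structure, a set described by a first-order formula in definable data is definable, and a definable subset of $\R$ is a finite union of points and intervals. In particular, gradients of definable $C^1$ functions are definable. Besides the Borel--Cantelli lemma, we need the following facts.
\begin{enumerate}[label=(F\arabic*), leftmargin=11mm]
\item \textbf{Definable choice}~\cite[Chapter~6, (1.2)]{vdD}. A definable map $f:K\to\R$ has a definable right inverse $\gamma:f(K)\to K$.
\item \textbf{Differentiability in one variable}~\cite[Chapter~7, (2.5)]{vdD}. A definable map from an open interval to $\R^p$ is differentiable at all but finitely many points.
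\item \textbf{Azuma--Hoeffding inequality}~\cite{Azuma}. For martingale differences $Y_k$ with $|Y_k|\le C$, deterministic weights $\alpha_k>0$, fixed indices $n<m$, and $\eta>0$,
\[
\mathbb P\Bigl(\Bigl|\sum_{k=n}^{m-1}\alpha_kY_k\Bigr|\ge\eta\Bigr)\le2\exp\Bigl(-\frac{\eta^2}{2C^2\sum_{k=n}^{m-1}\alpha_k^2}\Bigr).
\]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:sard}]
For each of the finitely many nonempty sets $S\subseteq\mathcal Z$, let $K_S$ be the set of critical points $\phi$ with $M(\phi)=S$. The function $J$ is definable, and so is $K_S$ by~\eqref{eq:branches}. If some $J(K_S)$ is infinite, it contains an open interval $I$. By (F1) and~\eqref{eq:branches}, there is then a definable $\gamma:I\to K_S$ with
\[
J_z(\gamma(s))=J(\gamma(s))=s\qquad\forall s\in I,\ \forall z\in S.
\]
By (F2), $\gamma$ is differentiable at some $s\in I$. The ordinary chain rule gives $\inner{\nabla J_z(\gamma(s))}{\gamma'(s)}=1$ for all $z\in S$. No convex combination of these gradients can be zero, which contradicts $\gamma(s)\in K_S$.
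\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix rational numbers $T,\eta,R>0$ and a point $w\in\mathbb Q^p$. Set
\[
Y_k\Let\mathbf 1\{\|\phi_k\|\le R\}\,\inner{d_k-\bar d_k}{\phi_k-w}.
\]
Since $\phi_k$ is a function of $B_0,\dots,B_{k-1}$, these are martingale differences by~\eqref{eq:mean}. They are bounded by a deterministic constant, because the finitely many gradients $\nabla J_z^{(i)}$ are bounded on the ball of radius $R$. By (F3) and~\eqref{eq:squares},
\[
\mathbb P\Bigl(\Bigl|\sum_{k=n}^{m(n,T)-1}\alpha_kY_k\Bigr|\ge\eta\Bigr)\le\frac2{n^2}\qquad\text{for all large }n.
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur, for each of the countably many choices of $(T,\eta,R,w)$. On $\mathcal B$, taking $R\ge\sup_k\|\phi_k\|$ removes the indicators and proves~\eqref{eq:noise} for $w\in\mathbb Q^p$. Finally, $E_n(T,w)$ is affine in $w$, so convergence at the origin and at the unit coordinate vectors gives convergence at every $w\in\R^p$.
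\end{proof}

We now carry out the anchor argument.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
The run is bounded, so there is $G>0$ with $\|d_k\|\le G$ for all $k$. Let $v\ne0$ be the projection of the origin onto the polytope $D_J(x)$. Then $\inner{\nabla J_z(x)}{v}\ge\|v\|^2$ for all $z\in M(x)$. For $T>0$, define
\[
w\Let x-Tv,
\qquad
\kappa\Let T\|v\|^2/5,
\qquad
U\Let\{y:\|y-x\|\le2GT\}.
\]
Let $y\in U$ and $z\in M(y)$. For small $T$, inclusion~\eqref{eq:nested} gives $z\in M(x)$, so $J_z$ agrees with $J$ at both $x$ and $y$. There are finitely many branches, each is $C^1$, and $\|y-w\|=O(T)$. Hence, uniformly in such $y$ and $z$ as $T\downarrow0$,
\begin{align*}
\inner{\nabla J_z(y)}{y-w}
&=\inner{\nabla J_z(x)}{y-x}+T\inner{\nabla J_z(x)}{v}+o(T)\\
&\ge J(y)-J(x)+T\|v\|^2+o(T).
\end{align*}
We can therefore fix a rational $T>0$ so small that
\begin{equation}\label{eq:anchor}
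J(y)\le J(x)+\varepsilon
\quad\text{and}\quad
\inner{\nabla J_z(y)}{y-w}\ge J(y)-J(x)+4\kappa
\qquad\forall y\in U,\ \forall z\in M(y).
\end{equation}

Take $n\in\mathcal N$ with $\|\phi_n-x\|\le GT$, and let $m=m(n,T)$. For $n\le k<m$, the minimality of $m$ gives $\|\phi_k-\phi_n\|\le GT$. Thus $\phi_k\in U$ and $J(\phi_k)\le J(x)+\varepsilon$ throughout this window.

Suppose that $J(\phi_k)\ge J(x)-\kappa$ also holds throughout the window. Then~\eqref{eq:anchor} gives $\inner{\bar d_k}{\phi_k-w}\ge3\kappa$ for $n\le k<m$. Summing the identity
\[
\|\phi_{k+1}-w\|^2=\|\phi_k-w\|^2-2\alpha_k\inner{d_k}{\phi_k-w}+\alpha_k^2\|d_k\|^2
\]
over the window yields
\[
0\le\|\phi_m-w\|^2\le\|\phi_n-w\|^2-6\kappa T-2E_n(T,w)+G^2\sum_{k=n}^{m-1}\alpha_k^2.
\]
By~\eqref{eq:squares} and~\eqref{eq:noise}, the right-hand side tends along $\mathcal N$ to $T^2\|v\|^2-6\kappa T=-\kappa T<0$. Hence, for all large $n\in\mathcal N$, the window contains an index $k$ with $J(\phi_k)<J(x)-\kappa$.
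\end{proof}

It remains to combine the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a bounded run for which the conclusion of Lemma~\ref{lem:noise} holds. It has accumulation points, and $\|\phi_{k+1}-\phi_k\|=\alpha_k\|d_k\|\to0$.

Suppose that $J(\phi_k)$ does not converge. By Lemma~\ref{lem:sard}, we can choose $\varepsilon>0$ and a number $s$ that is not a critical value with
\[
\liminf_kJ(\phi_k)<s<s+\varepsilon<\limsup_kJ(\phi_k).
\]
For each large $j$ with $J(\phi_j)>s+\varepsilon$, let $n$ be the last index before $j$ with $J(\phi_n)<s$. These indices $n$ tend to infinity with $j$, and $\phi_n$ converges to some $x$ along an infinite set $\mathcal N$ of them. Since $J(\phi_n)<s\le J(\phi_{n+1})$ and $\phi_{n+1}\to x$ along $\mathcal N$, continuity gives $J(x)=s$. Thus $x$ is not critical. From index $n$, the objective stays at or above $J(\phi_n)$ until it exceeds $s+\varepsilon$, and $J(\phi_n)\to s$ along $\mathcal N$. This contradicts Proposition~\ref{prop:descent}.

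Hence $J(\phi_k)$ converges, and its limit equals $J(x)$ for every accumulation point $x$. If such a point were not critical, Proposition~\ref{prop:descent} would give $\kappa>0$ with $J(\phi_k)<J(x)-\kappa$ for infinitely many $k$, which is impossible. Therefore $0\in D_J(x)$.
\end{proof}

\end{document}
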